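# How Often Is the Core-Set Bound for Balls Tight?

Claude

*Autonomous unpublished manuscript*

## Abstract

An *ε-core-set* of a point set $P$ is a subset whose smallest enclosing ball has its center within $(1+\epsilon)r_P$ of all of $P$, where $r_P$ is the circumradius of $P$. Let $\epsilon_k$ be the best error attainable with $k$ points. It is known that $\epsilon_k\le 1/k$, with equality for a set that depends on $k$. This paper asks how large the errors of a single bounded set in Hilbert space can be.

Every such set has $\epsilon_k<1/(2k)$ for infinitely many $k$. Moreover, every range $K\le k\le M$ with $K<M$ contains a size for which
$$(1+\epsilon_k)^2\le 1+\frac1k\Big(1+\frac{\pi^2}{\ln^2(M/K)}\Big).$$
Finite examples show that the constant $\pi^2$ is best possible as $M/K\to\infty$. On the other hand, a single set can be asymptotically worst possible at infinitely many sizes. For sizes $k_j$ growing at least geometrically, a set with $k_j\epsilon_{k_j}\to1$ exists if and only if $k_{j+1}/k_j\to\infty$.

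## 1 Introduction

Let $P$ be a bounded set of at least two points in $\mathbb R^d$, or in any real Hilbert space. For $S\subset P$, write $c_S$ and $r_S$ for the center and radius of the smallest ball containing $S$, and put $D(S):=\sup_{p\in P}\|p-c_S\|$. The subset $S$ is an *ε-core-set* if $D(S)\le(1+\epsilon)r_P$. The best error attainable with $k$ points is
$$\epsilon_k=\epsilon_k(P):=\inf_{1\le|S|\le k}D(S)/r_P-1 .$$

Bădoiu, Har-Peled and Indyk proved that $\epsilon_k$ tends to zero at a rate independent of the dimension [BHI]. The rate $O(1/k)$ was obtained in [BC1] and [KMV]. Bădoiu and Clarkson then found the exact bound $\epsilon_k\le1/k$, which is attained by the regular simplex with $k+1$ vertices [BC2]. If only the radius is to be approximated, about half as many points suffice [BK, KS], by an inequality of Henk [He]. That result does not settle the question for the center: the conversion in [BK] turns an error $\epsilon$ in the radius into an error of order $\sqrt\epsilon$ in $D(S)$.

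The lower bound of [BC2] needs a new set for each $k$. Its simplex has error zero with one more point, and error near $1/(2j)$ with $j$ points when $1\ll j\ll k$. So the example leaves open how far $1/k$ can be improved when the set is fixed first and the size is allowed to vary. (A similar distinction, between minimax lower bounds and lower bounds for a fixed instance, is made in learning theory [AL].) We know of no earlier answer for core-sets.

The natural benchmark is an infinite orthonormal sequence, for which $(1+\epsilon_k)^2=1+1/k$. Define the *excess* $V_k=V_k(P)$ by
$$(1+\epsilon_k)^2=1+\frac{1+V_k}{k}.$$
Thus $V_k=0$ means $\epsilon_k\approx1/(2k)$, while the worst case $\epsilon_k=1/k$ means $V_k=1+1/k$. A regular simplex with $n$ vertices has $V_k=(k+1)/(n-1)$ for $k<n$, and $V_k=-1$ for $k\ge n$.

We show that every set has $V_k\le0$ infinitely often, and determine how large an excess can be sustained over a long range of sizes. With $L:=\ln(M/K)$,
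$$\sup_P\ \min_{K\le k\le M}V_k(P)=\big(1-O(L^{-1/2})\big)\frac{\pi^2}{L^2}\qquad\text{as }L\to\infty,$$
uniformly in $K$. Regular simplices sustain an excess of at most $(K+1)/M$, which is exponentially small in $L$. The examples here are built instead from directed graphs that have no short cycles and in which every small set is dominated.

We also show that the constant in $1/k$ cannot be lowered for all large $k$, even for a fixed set. One set can have $k\epsilon_k\to1$ along any prescribed sequence of sizes whose consecutive ratios tend to infinity, however slowly. Among sequences growing at least geometrically, no others have this property.

We use the standard dual description of the smallest ball (see, e.g., [C]). For finite $S$,
$$r_S^2=\max_w\Big(\sum_{p\in S}w_p\|p\|^2-\Big\|\sum_{p\in S}w_pp\Big\|^2\Big),\tag{1}$$
where $w$ ranges over probability vectors, and $c_S=\sum w_pp$ for a maximizing $w$.

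Sections 2 and 3 give the two constructions, and Section 4 gives the matching upper bounds. Section 5 explains why the question does not arise for two other definitions of core-sets.

## 2 A Lower Bound for a Range of Sizes

A set of vertices in a directed graph is *dominated* if some vertex has an arc to each of its members. We need the following result of Anbalagan, Huang, Lovett, Norin, Vetta and Wu [AHL+, Theorem 4.4], which rests on a theorem of Haight [Ha].

**Lemma 2.1** *For every $M$ there is a finite directed graph with no directed cycle of length at most $M$, in which every set of at most $M$ vertices is dominated.*

Each point of the example is a basis vector, tilted slightly away from some others. Domination provides a point tilted away from any proposed core-set. The absence of short cycles limits how much the tilts inside the core-set can help it.

**Lemma 2.2** *Let $0=\tau_0\le\tau_1\le\dots\le\tau_M\le1/4$, with $\tau_j/j$ nonincreasing for $j\ge1$. Put*
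$$\beta:=\max_{j\ge1}\tau_j^2/j,\qquad \bar\tau_k:=(\tau_0+\dots+\tau_{k-1})/k .$$
*There is a finite point set such that, for $1\le k\le M$,*
$$V_k\ge(2-3\tau_k)(\tau_k-\bar\tau_k)-\tau_k^2-6\beta .$$

**Proof:** Take the graph of Lemma 2.1, and orthonormal vectors $e_v$ indexed by its vertices. The graph has no loops, so its whole vertex set is not dominated, and it has more than $M$ vertices. For each vertex $v$ and each set $A$ of $j$ out-neighbors of $v$, where $1\le j\le M$, put in $P$ the point
$$p(v,A):=h_je_v-\frac{\tau_j}{j}\sum_{a\in A}e_a,\qquad h_j:=\sqrt{1-\tau_j^2/j}\ \ge 1-\beta .$$
Call $v$ the *head* of this point. All the points are unit vectors, so $r_P\le1$.

Let $S\subset P$ have at most $k$ points, and write $c:=c_S$ and $\tau:=\tau_k$. Choose a set $I$ of exactly $k$ vertices containing all heads of $S$. It induces an acyclic graph, so we can list it as $v_1,\dots,v_k$ with every arc inside $I$ going from a later vertex to an earlier one. Let
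$$\phi:=\sum_{l=1}^k\phi_le_{v_l},\qquad \phi_l:=\frac1{1-\tau_{l-1}}\in[1,4/3].$$

Consider a point $p=p(v_l,A)$ of $S$, with $|A|=j$. The set $A\cap I$ has at most $\min\{j,l-1\}$ members, and the coordinates of $\phi$ there are at most $\phi_l$. The two monotonicity assumptions give $(\tau_j/j)\min\{j,l-1\}\le\tau_{l-1}$. Hence
$$\langle\phi,p\rangle\ge\phi_l(1-\beta-\tau_{l-1})\ge1-2\beta .$$
Since $c\in\operatorname{conv}S$, also $\langle\phi,c\rangle\ge1-2\beta$.

Now let $v$ dominate $I$, and put $q:=p(v,I)$. Since $v\notin I$, the vertex $v$ is not a head of $S$, and so $\langle c,e_v\rangle\le0$. Writing a bar for the average over $1\le l\le k$, the Cauchy–Schwarz inequality gives
$$\|q-c\|^2\ge h_k^2+\sum_{l=1}^k\Big(\langle c,e_{v_l}\rangle+\frac\tau k\Big)^2\ge1-\frac{\tau^2}k+\frac{(1-2\beta+\tau\bar\phi)^2}{k\,\overline{\phi^2}} .$$
This bound does not depend on $S$. Using $r_P\le1$, $\overline{\phi^2}\ge1$ and $1+\tau\bar\phi\le4/3$, we get
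$$1+V_k\ge\frac{(1+\tau\bar\phi)^2}{\overline{\phi^2}}-\tau^2-6\beta .$$

To estimate the fraction, let
$$\delta_l:=1-(1-\tau)\phi_l=\frac{\tau-\tau_{l-1}}{1-\tau_{l-1}},$$
so that $\tau-\tau_{l-1}\le\delta_l\le\tau$. Multiplying numerator and denominator by $(1-\tau)^2$,
$$\frac{(1+\tau\bar\phi)^2}{\overline{\phi^2}}=\frac{(1-\tau\bar\delta)^2}{\overline{(1-\delta)^2}}\ge\frac{1-2\tau\bar\delta}{1-(2-\tau)\bar\delta}\ge1+(2-3\tau)\bar\delta .$$
The lemma follows from $\bar\delta\ge\tau-\bar\tau_k$. ■

It remains to choose the tilts. If the running average $\bar\tau_k$ is viewed as a function $m$ of $\ln k$, the bound of the lemma is roughly $2m'-m^2$. This is constant when $m$ is a suitable tangent function.

**Theorem 2.3** *There are absolute constants $C$ and $L_0$ with the following property. For all positive integers $K,M$ with $L:=\ln(M/K)\ge L_0$, there is a finite set $P$ in some $\mathbb R^d$ such that*
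$$V_k(P)\ge\Big(1-\frac C{\sqrt L}\Big)\frac{\pi^2}{L^2}\qquad\text{for all }K\le k\le M .$$

**Proof:** Put
$$s:=\sqrt L,\quad T:=L+2s,\quad\omega:=\frac\pi{2T},\quad\eta:=\frac\pi{2s},\quad\kappa:=1-7\eta,$$
and take $L_0$ large enough that $\eta\le1/12$. For $s\le t\le T-s$, let
$$m(t):=2\kappa\omega\tan\omega t .$$
On this interval, $\cos\omega t\ge\sin\omega s\ge\omega/\eta$ and $\sin2\omega t\ge\sin2\omega s\ge2\omega/\eta$. Therefore
$$0<m\le2\eta,\qquad 0<\frac{m'}m=\frac{2\omega}{\sin2\omega t}\le\eta,\qquad 0<\frac{m''}m=\frac{2\omega^2}{\cos^2\omega t}\le2\eta^2 .\tag{2}$$

For real $x\in[K,M]$, let $t:=s+\ln(x/K)$ and $\tau(x):=m(t)+m'(t)$. For $x\in[0,K]$, let $\tau(x):=\tau(K)x/K$. We apply Lemma 2.2 with $\tau_j:=\tau(j)$.

By (2), $\tau$ is increasing and at most $3\eta\le1/4$. On $[K,M]$ we have
$$x\tau'(x)=m'+m''\le\tau(x)/2,$$
so $\tau(x)^2/x$ and $\tau(x)/x$ are nonincreasing there. Since $\tau$ is linear on $[0,K]$, the hypotheses of the lemma hold, and
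$$\beta=\tau(K)^2/K=O(\omega^4s^2)=O(L^{-3}).$$

On $[K,M]$, the derivative of $x\,m(t)$ with respect to $x$ is $\tau(x)$. Also $\int_0^K\tau=K\tau(K)/2\le Km(s)$. So for $K\le k\le M$ and $t=s+\ln(k/K)$,
$$\bar\tau_k\le\frac1k\int_0^k\tau(x)\,dx\le m(t),$$
and thus
$$\tau_k-\bar\tau_k\ge m'=2\kappa\omega^2+\frac{m^2}{2\kappa}.$$
Since $\tau_k\le(1+\eta)m$, the lemma gives
$$V_k\ge(2-9\eta)\Big(2\kappa\omega^2+\frac{m^2}{2\kappa}\Big)-(1+\eta)^2m^2-O(L^{-3}).$$
The coefficient of $m^2$ is nonnegative, because $\kappa(1+\eta)^2\le1-5\eta$. The remaining terms are
$$(1-O(\eta))\frac{\pi^2}{T^2}-O(L^{-3})=\big(1-O(L^{-1/2})\big)\frac{\pi^2}{L^2},$$
as claimed. ■

## 3 A Lower Bound for Widely Spaced Sizes

The next example starts from the centered indicator functions of events of probability $1/n$, the usual vector representation of a Kneser graph. Given fewer than $n$ such events, there is another one disjoint from all of them, and it plays the part of the missing vertex of a simplex. We nest these families for many values of $n$. The points for a large $n$ are made to look like points for each smaller $n$. The points for a small $n$ are moved slightly inward and off center, so that they do not help larger core-sets.

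Fix an increasing sequence of positive integers $k_j$ with $k_{j+1}/k_j\to\infty$. Choose a nonincreasing sequence $\eta_j\in(0,1/2]$ that tends to zero so slowly that $\eta_j^8k_j/k_{j-1}\to\infty$. Let $n_0:=1$, and let $n_j$ be the least multiple of $n_{j-1}$ that is at least $k_j/(1-\eta_j)$. Then $n_j\ge2$, and
$$1\le\frac{n_j}{k_j}\le\frac1{1-\eta_j}+\frac{n_{j-1}}{k_{j-1}}\cdot\frac{k_{j-1}}{k_j},$$
so $n_j/k_j\to1$. Put $\gamma_j:=\sqrt{\eta_j/n_j}$, a nonincreasing sequence.

**Construction.** Take a tree with its root at level 1, in which each node at level $j$ has $n_{j+1}/n_j$ children. Level $j$ has $n_j/n_1$ nodes. Give the nodes independent uniform labels from $[0,1]$. For a node $v$ at level $j$, the labeling $\xi_v$ of its subtree is a random element of a probability space $\Omega_j$. We call the label of $v$ itself the *top* label. For $f\in L^2(\Omega_j)$ with mean zero, let
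$$U_jf:=\sqrt{n_1/n_j}\sum_{v\text{ at level }j}f(\xi_v).$$
The summands are independent, so $U_j$ is an isometry onto a closed subspace $H_j$ of $L^2(\Omega_1)$. Grouping the summands by ancestor shows that, for $i<j$, each member of $H_j$ is $U_if$ for some $f$ that does not depend on the top label. Let $\Pi_j$ be the orthogonal projection onto $H_j$.

Call an event $X\subset\Omega_j$ *thin* if $\Pr X=1/n_j$ and its conditional probability, given all labels but the top one, is at most $2/(\eta_jn_j)$. Adjoin a unit vector $u$ orthogonal to $L^2(\Omega_1)$. For every $j$ and every thin $X\subset\Omega_j$, put in $P$ the *level $j$ point*
$$p_X:=a_jf_X+\gamma_ju,\qquad f_X:=\sqrt{n_j}\;U_j(1_X-1/n_j),\qquad a_j:=\sqrt{\frac{1-2\gamma_j^2}{1-1/n_j}} .$$
Here $1\le a_j\le\sqrt2$. Since $\|f_X\|^2=1-1/n_j$, we have $\|p_X\|^2=1-\gamma_j^2$. In particular $r_P\le1$.

**Lemma 3.1** *Let $X\subset\Omega_i$ be thin.*

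*(a) If $i\ge j$, then $f_X=\sqrt{n_j}\,U_j(C_X-1/n_j)$, for a function $C_X$ on $\Omega_j$ with $\mathbb E\,C_X=1/n_j$ and $\Pr(C_X\ne0)\le1/n_j$.*

*(b) If $i<j$, then $\|\Pi_jp_X\|\le2\gamma_i/\eta_j$.*

**Proof:** For (a), let $C_X$ count the nodes $v$ at level $i$ of the subtree for which $\xi_v\in X$. There are $n_i/n_j$ nodes at that level, so $C_X$ is a nonnegative integer with mean $1/n_j$. Both sides of the identity equal $\sqrt{n_1}\sum_v(1_X(\xi_v)-1/n_i)$, summed over level $i$ of the whole tree.

For (b), let $Y$ be the conditional probability of $X$ given all labels but the top one. By the description of $H_j$ above,
$$\|\Pi_jf_X\|^2\le n_i\,\mathbb EY^2\le n_i\cdot\frac2{\eta_in_i}\cdot\frac1{n_i}=\frac{2\gamma_i^2}{\eta_i^2}.$$
Now use $a_i^2\le2$ and $\eta_i\ge\eta_j$. ■

**Lemma 3.2** *Let $Z\subset\Omega_j$ have probability $\theta=N/n_j\ge\eta_j$, where $N$ is an integer. For every point $c$,*
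$$\sup_{p\in P}\|p-c\|^2\ge1-2\gamma_j^2+\|c-\gamma_ju\|^2-\frac{2a_j}{\theta\sqrt{n_j}}\big\langle c,U_j(1_Z-\theta)\big\rangle .$$

**Proof:** For each choice of the other labels, cut the set of top labels belonging to $Z$ into $N$ consecutive parts of equal measure. This splits $Z$ into $N$ events of probability $1/n_j$. They are thin, since their conditional probabilities are at most $1/N\le1/(\eta_jn_j)$. The corresponding points of $P$ have mean
$$\bar q=\frac{a_j}{\theta\sqrt{n_j}}U_j(1_Z-\theta)+\gamma_ju .$$
Their mean squared distance from $c$ is $1-\gamma_j^2+\|c\|^2-2\langle\bar q,c\rangle$, which is the stated expression. ■

**Theorem 3.3** *Let $k_1<k_2<\cdots$ be positive integers with $k_{j+1}/k_j\to\infty$. There is a bounded set $P$ in a separable Hilbert space with $k_j\epsilon_{k_j}(P)\to1$.*

*Moreover, there are numbers $\delta_j\to0$ such that, for every $\ell$, some finite set in a Euclidean space has $k_j\epsilon_{k_j}\ge1-\delta_j$ for all $j\le\ell$.*

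**Proof:** Let $P$ be the set just constructed. Fix a large $j$, and drop that subscript from $k,n,\eta,\gamma,\Pi$ and $U$. Put $R:=n_j/n_{j-1}$. Then
$$\eta^8R\to\infty,\qquad\gamma_{j-1}\ge\sqrt{\eta R/n}.$$
Let $S\subset P$ have at most $k$ points, and fix a level and an event representing each of them. Write $c:=c_S=\sum w_pp$, with $w$ optimal in (1). We will show that
$$D(S)^2\ge1+\frac{2-o(1)}n,\tag{3}$$
uniformly in $S$. We may assume $D(S)^2\le1+2/n$. Lemma 3.2, with $Z=\Omega_j$, then gives $\|c-\gamma u\|^2\le3/n$, and so $\|c\|\le3/\sqrt n$.

Call a point of $S$ *early* if its level is less than $j$, and *late* otherwise. We first show that the early points have little effect. Let
$$\alpha:=\sum_{p\text{ early}}w_p,\qquad B:=\sum_{p\text{ early}}w_p\langle p,u\rangle,\qquad z:=\sum_{p\text{ early}}w_p\Pi p .$$
All points have positive $u$-coordinate, and for early points it is at least $\gamma_{j-1}$. Together with Lemma 3.1(b), this gives
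$$\alpha\gamma_{j-1}\le B\le\langle c,u\rangle\le\frac3{\sqrt n},\qquad\|z\|\le\frac{2B}\eta .\tag{4}$$
In particular $\alpha\le3/\sqrt{\eta R}=o(1)$, and we may assume $\alpha\le1/2$.

The optimality of $w$ improves the bound on $B$. Let $c'$ be the mean of the late points under the weights $w_p/(1-\alpha)$. It lies in $H_j\oplus\mathbb Ru$, with $0\le\langle c',u\rangle\le\gamma$ and $(1-\alpha)\Pi c'=\Pi c-z$. So (4) gives $\|c'\|^2=O(1/(\eta^2n))$. Using these weights in (1),
$$r_S^2\ge1-\gamma^2-\|c'\|^2\ge1-O\big(1/(\eta^2n)\big).$$
On the other hand, every point satisfies $\|p\|^2=1-\langle p,u\rangle^2$, so
$$r_S^2\le\sum_pw_p\|p\|^2\le1-\gamma_{j-1}B .$$
Hence $B=O(1/(\eta^2n\gamma_{j-1}))$, and by (4),
$$\|z\|=O\big(\eta^{-7/2}(nR)^{-1/2}\big).\tag{5}$$

There are at most $k$ late points $p_X$. By Lemma 3.1(a), there is an event $Z\subset\Omega_j$ of probability $\theta:=(n-k)/n\ge\eta$ on which all their functions $C_X$ vanish. Put $g:=U(1_Z-\theta)$, so that $\|g\|\le\sqrt\theta$. For each late point,
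$$\langle f_X,g\rangle=\sqrt n\;\mathbb E\big[C_X(1_Z-\theta)\big]=-\theta/\sqrt n .$$
Since every $a_i\ge1$,
$$\langle c,g\rangle\le-(1-\alpha)\theta/\sqrt n+\|z\|\sqrt\theta .$$
Lemma 3.2 and (5) now yield
$$D(S)^2\ge1-\frac{2\eta}n+\frac{2(1-\alpha)}n-\frac{2\sqrt2\,\|z\|}{\sqrt{\eta n}}\ge1+\frac2n\Big(1-\eta-\alpha-O\big(\eta^{-4}R^{-1/2}\big)\Big),$$
which is (3). Since $r_P\le1$ and $n/k\to1$, we obtain $k\epsilon_k\ge1-o(1)$. The bound $k\epsilon_k\le1$ of [BC2], which holds for all bounded sets by Lemma 4.1 below, completes the first claim.

For the finite sets, cut off the tree after level $\ell$, and take the labels at level $j$ uniform in $\{1,\dots,n_j\}$. Each $\Omega_j$ is now a finite uniform space whose size is divisible by $n_j$. So $Z$ can still be chosen with probability exactly $\theta$.

The only other step to check is the splitting in Lemma 3.2. List the elements of $Z$ so that those differing only in the top label are consecutive, and deal them cyclically into $N$ parts. The parts have equal size, since $|Z|=N|\Omega_j|/n_j$. For any choice of the other labels, a part receives at most $\lceil n_j/N\rceil\le2/\eta_j$ top labels, so it is thin. The rest of the proof is unchanged for $j\le\ell$, and its estimates do not depend on $\ell$. ■

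## 4 Core-Sets of Half the Size

In this section $P$ is any bounded set of at least two points in a Hilbert space, scaled so that $r_P=1$. The idea is that each positive excess forces an increase in a quantity that must stay between 0 and 1. Let
$$\rho_k:=\sup_{1\le|S|\le k}r_S^2,\qquad x_k:=\sqrt{\rho_{k+1}},\qquad y_k:=\sqrt{\rho_{k+1}-\rho_k}.$$
The numbers $\sqrt{\rho_k}$ are the core-radii of [BK], up to indexing. The first lemma restates the two ingredients of the proof in [BC2].

**Lemma 4.1** *For all $k\ge1$,*
$$1+\epsilon_k\le x_k+y_k,\qquad y_k\le x_k/k,\qquad 1-1/k\le\rho_k\le1 .$$
*In particular $\epsilon_k\le1/k$.*

**Proof:** Let $|S|\le k$, $a\in P$ and $T:=S\cup\{a\}$. Averaging $\|p-c_T\|^2$ over $S$, with the optimal weights of (1), gives $r_T^2\ge r_S^2+\|c_T-c_S\|^2$. Hence
$$\|a-c_S\|\le r_T+\|c_T-c_S\|\le\sqrt{\rho_{k+1}}+\sqrt{\rho_{k+1}-r_S^2}.$$
Letting $r_S^2$ approach $\rho_k$ gives the first inequality.

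Any set $T$ of $k+1$ points has a subset $F$ of $k$ points with $r_F^2\ge(1-1/k^2)r_T^2$. (See [He], [BC2, Lemma 3.3] or [BK, Proposition 3.6].) So $\rho_k\ge(1-1/k^2)\rho_{k+1}$, which is the second inequality.

The first two inequalities give $1\le1+\epsilon_k\le x_k(1+1/k)$. As $x_k\le1$, it follows that $\epsilon_k\le1/k$ and $\rho_k\to1$. The second also says that $\rho_k/(1-1/k)$ is nonincreasing for $k\ge2$, so this ratio is at least 1. ■

The bounded quantity is
$$b_k:=k\rho_k-(k-1)\in[0,1].$$

**Lemma 4.2** *For all $k\ge1$, we have $V_k\le(k+1)(b_{k+1}-b_k)$. If $V_k\ge\sigma\ge0$, then*
$$(k+1)(b_{k+1}-b_k)\ge\sigma+\tfrac14\max\{b_{k+1}-\sigma,0\}^2 .$$

**Proof:** Write $x,y$ for $x_k,y_k$, and let $\Delta:=b_{k+1}-b_k$. The definitions give
$$x^2+ky^2=1+\Delta,\qquad x^2-k^2y^2=b_{k+1}-k\Delta .\tag{6}$$
By Lemma 4.1,
$$k+1+V_k=k(1+\epsilon_k)^2\le k(x+y)^2=(k+1)(x^2+ky^2)-(x-ky)^2 .$$
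Thus $V_k+(x-ky)^2\le(k+1)\Delta$, which proves the first claim.

If $V_k\ge\sigma\ge0$, we can write $(k+1)\Delta=\sigma+d^2$ with $d\ge|x-ky|$. It suffices to show $b_{k+1}\le\sigma+2d$. This is clear when $d\ge1/2$. Otherwise $d<x$, since $x^2\ge1/2$. Then $ky\ge x-d>0$, and (6) gives
$$b_{k+1}\le x^2-(x-d)^2+(k+1)\Delta=2xd+\sigma\le2d+\sigma .$$
■

**Theorem 4.3** *For every bounded set of at least two points in a Hilbert space, $V_k\le0$ for infinitely many $k$. For each such $k$ there is a $\frac1{2k}$-core-set of size at most $k$. Also, for every $M\ge1$,*
$$\sum_{k=1}^M\frac{V_k}{k+1}\le1\qquad\text{and}\qquad\sum_{k=1}^M\epsilon_k\le\tfrac12\ln(M+1)+2 .$$

**Proof:** Suppose $V_k>0$ for all $k\ge K$. By Lemma 4.2, $b_k$ is strictly increasing from $K$ on, so $b_{K+1}>0$. The same lemma, with $\sigma=0$, gives
$$b_{k+1}-b_k\ge\frac{b_{K+1}^2}{4(k+1)}\qquad(k\ge K).$$
Then $b_k\to\infty$, a contradiction. When $V_k\le0$ we have the strict inequality $\epsilon_k<1/(2k)$, so the stated core-set exists.

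By Lemma 4.2, the first sum is at most $b_{M+1}-b_1\le1$. For the second, $\epsilon_k\le1/k$ gives $1+V_k\le3$, and so
$$2\epsilon_k\le\frac{1+V_k}k\le\frac{1+V_k}{k+1}+\frac3{k(k+1)} .$$
The right side sums to at most $\ln(M+1)+4$. ■

An orthonormal sequence has $V_k=0$ for all $k$, and the regular simplex with $M+1$ vertices makes the first sum equal to 1. So both of these bounds are exact. The next theorem matches Theorem 2.3.

**Theorem 4.4** *For every bounded set of at least two points in a Hilbert space, and all integers $1\le K<M$,*
$$\min_{K\le k\le M}V_k\le\frac{\pi^2}{\ln^2(M/K)} .$$

**Proof:** Let $\sigma$ be the minimum, which we may assume is positive. Note that $\sigma\le V_M\le1+1/M\le3/2$. Put $G(b):=\sigma+\frac14\max\{b-\sigma,0\}^2$. This function is nondecreasing, so for $K\le k\le M$, Lemma 4.2 gives
$$\frac1{k+1}\le\frac{b_{k+1}-b_k}{G(b_{k+1})}\le\int_{b_k}^{b_{k+1}}\frac{db}{G(b)} .$$
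Summing over $k$,
$$\ln\frac{M+2}{K+1}\le\int_0^1\frac{db}{G(b)}\le1+\int_0^1\frac{dt}{\sigma+t^2/4}=1+\frac\pi{\sqrt\sigma}-\int_1^\infty\frac{dt}{\sigma+t^2/4}.$$
The left side is at least $\ln(M/K)-\ln2$. Since $\sigma\le3/2$, the last integral is at least $(4/\sqrt6)\arctan\sqrt6>1.9>1+\ln2$. Therefore $\ln(M/K)\le\pi/\sqrt\sigma$. ■

Finally, a size at which the error is nearly worst possible must be followed by much better ones. This gives the converse of Theorem 3.3.

**Lemma 4.5** *For all $k\ge1$,*
$$\sum_{i>k}\epsilon_i^2\le\frac{2(1-k\epsilon_k)}{k+1}.$$

**Proof:** Lemma 4.1 gives $\epsilon_i\le y_i$, so the sum is at most $1-x_k^2\le2(1-x_k)$. It also gives $x_k\ge k(1+\epsilon_k)/(k+1)$. ■

**Theorem 4.6** *Let $k_j$ be positive integers with $k_{j+1}\ge\lambda k_j$ for a fixed $\lambda>1$. There is a bounded set in a Hilbert space with $k_j\epsilon_{k_j}\to1$ if and only if $k_{j+1}/k_j\to\infty$.*

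**Proof:** One direction is Theorem 3.3. For the other, let $k:=k_j$ and $k':=k_{j+1}$. Since $\epsilon_i$ is nonincreasing in $i$, Lemma 4.5 gives $(k'-k)\epsilon_{k'}^2\le2(1-k\epsilon_k)/k$. Hence
$$(1-1/\lambda)(k'\epsilon_{k'})^2\le2\,\frac{k'}k\,(1-k\epsilon_k).$$
If $k_j\epsilon_{k_j}\to1$, the left side has a positive limit while $1-k\epsilon_k\to0$. So $k'/k\to\infty$. ■

## 5 Alternate Definitions

For two other definitions in use, one set is worst possible at all sizes together. This follows directly from the known inequalities in Lemma 4.1.

If the quality of $S$ is measured by $r_P/r_S$, as in [BK, KS], the infimum over subsets of at most $k\ge2$ points is at most $\sqrt{k/(k-1)}$. If it is measured by $D(S)/r_S$, as in Section 4 of [BC2], the proof of Lemma 4.1 bounds the infimum by
$$\frac{x_k+y_k}{\sqrt{x_k^2-y_k^2}}\le\sqrt{\frac{k+1}{k-1}} .$$
An infinite orthonormal sequence attains both bounds for every $k\ge2$. So among the three definitions, only the one that compares $D(S)$ with the optimal radius allows an improvement by varying the size.

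## 6 Conclusions

For a fixed bounded set, the error bound $1/k$ can be halved at infinitely many sizes, and nearly halved somewhere in every long range of sizes, with a correction of $\pi^2/\ln^2(M/K)$ that is asymptotically sharp. No smaller constant than 1 is valid at all large sizes for every set.

Two questions remain. The examples use very high dimension, and we do not know how much is necessary. We have also not determined the largest excess that can be sustained on $[K,M]$ when $K$ is large and the ratio $M/K$ is a fixed constant.
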